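# Limits of Nested Hilbert Space Methods for Functional Graphical Models With Pointwise Interactions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The functional graphical model of Li and Solea (2018) is estimated with kernels that see the curves at each vertex only through their inner products. We ask how much any procedure with this property can achieve. We construct models in which each curve has $d$ independent standard normal time coordinates, and the vertices interact pointwise through weak, smooth, even terms that leave conditional means and variances unchanged. For these models and a fixed number of vertices, we determine the number of subjects needed to find any given edge, up to constants and a factor $\log d$ in one of three terms. The answer depends on the rest of the network. An edge of strength $\rho\le 1/d$ needs about $d/\rho^2$ subjects if one endpoint has no other edge, about $1/\rho^2$ if it is a bridge between two strong edges, and about $1/(d\rho^2)$ if it closes a cycle of strong edges. For up to $d$ vertices and interactions of Hermite rank at least six, detecting any dependence takes order $d/\lambda_*$ subjects, where $\lambda_*$ is the weighted degeneracy of the graph. Our upper bounds use exhaustive search and assume known interaction shapes. The original thresholding estimator, with bounded nonrandom kernels and its theoretical tuning, can need more than any prescribed power of $d$ subjects where $O(d)$ suffice.

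**KEYWORDS:** Additive precision operator; Broken sample; Core of a graph; Gram matrix; Lower bound; Rotation invariance.

## 1. Introduction

Nested Hilbert spaces are a standard way to study nonlinear relations among random functions. A first space holds the curves. A second, a reproducing kernel Hilbert space, holds functions of the curves, and its kernel is computed from the inner product of the first. Li and Song (2017) used this device for dimension reduction. Li and Solea (2018) combined it with additive conditional independence (Li, Chun, and Zhao 2014) to estimate brain networks from fMRI records, by thresholding a functional additive precision operator (FAPO). Nested kernels also underlie the recent graphical model of Kim and Li (2026).

Li and Solea suggest that their results might be improved by modifying the estimator or by using more refined sparse estimation. One could also change the kernel or the tuning. All such variants still depend on the data through one Gram matrix per vertex. A Gram matrix does not record the time axis, whereas the nonlinear relations in their simulations act at each time point separately. In this article we find what this loss costs in a family of pointwise models.

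More specifically, suppose each curve has $d$ independent time coordinates and an edge has strength $\rho$. With the time axis available, $n$ subjects provide $nd$ observations, and the edge is found once $nd\rho^2$ is large. From Gram matrices, two further things must be learned in our models. First, each endpoint must recover its time coordinates as an unordered set, and any of its edges can help with this. Second, the two sets must be matched, and any path between the endpoints can help with this. We show that both steps are unavoidable. As a result, the sample size needed for an edge can vary by a factor of $d^2$ while the joint law of its endpoints, and its FAPO entry, stay fixed.

Several lines of work are related. Particular kernel statistics are known to detect only low-order moments in high dimensions (Zhu et al. 2020; Yan and Zhang 2023; Zhang, Zhang, and Zhou 2023). Our Theorem 4 is a result of that kind, but our other lower bounds cover all functions of the Gram matrices. Ng (2004) used rotation invariance to prove lower bounds for learning. Bubeck and Ganguly (2018) showed that the off-diagonal part of a Gram matrix with iid log-concave entries forgets their distribution when $d$ exceeds $n^3$ by logarithmic factors. We need a comparison that holds when $n$ is of order $d$ or larger. Recovering the time coordinates resembles independent component analysis, for which Auddy and Yuan (2023) showed that estimation takes a sample linear in the dimension. Matching them is a broken sample problem (DeGroot and Goel 1980; Bai and Hsing 2005; Gong, Wu, and Xu 2026). Dense subgraphs govern detection in the different problem of correlated random graphs (Ding and Du 2023). We know of no earlier result describing how the surrounding network determines whether an edge can be seen from Gram matrices.

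Section 2 sets up the procedures and the models. Section 3 treats a single edge, Section 4 large networks, and Section 5 the original estimator. Section 6 discusses the scope of the results. Lemmas are stated where they enter the argument, and all proofs are in the Supplementary Materials at the end.

## 2. Nested Procedures and the Pointwise Model

### 2.1. Nested Procedures

Let $\mathsf V=\{1,\ldots,p\}$ and $d\ge3$. Let $e_1,\ldots,e_d$ be orthonormal functions of time, and take their span as the first-level space. The curve at vertex $i$ is
$$X^i=\sum_{t=1}^d Z^i_t e_t .$$
The $e_t$ may be normalized indicators of consecutive intervals. For odd $d$ they may also be normalized shifts of the Dirichlet kernel, which gives smooth band-limited curves. In either case $Z^i_t$ is proportional to the value of $X^i$ at the $t$th time point. We observe iid copies $X_1,\ldots,X_n$ of $X=(X^1,\ldots,X^p)$ without error.

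**Definition 1.** A *nested procedure* is a possibly randomized function of the Gram matrices $\{\langle X^i_a,X^i_b\rangle\}_{a,b=1}^n$, $i\in\mathsf V$.

The class contains the thresholded FAPO estimator with any nested kernels and any tuning computed from these matrices. It also contains the methods based on vertexwise sample principal component scores that are unaffected by the signs of the components.

### 2.2. Construction of the Model

Write $\gamma$ for the standard normal distribution in any dimension. Fix an even integer $k\ge4$ and a constant $M$. The interactions have shapes $u_{ij}:\mathbb R\to\mathbb R$, $i\ne j$, and strengths $\theta_{ij}=\theta_{ji}\ge0$, with $\theta_{ii}=0$.

**Assumption 1.** Each $u_{ij}$ is even and twice continuously differentiable, with $|u_{ij}|,|u_{ij}'|,|u_{ij}''|\le M$. In $L_2(\gamma)$ it has norm 1 and is orthogonal to all polynomials of degree less than $k$; that is, its Hermite rank is at least $k$.

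**Assumption 2.** $\max_i\sum_j\theta_{ij}\le\theta_0$, where $\theta_0\le1/(12M^2)$ is a sufficiently small positive constant depending only on $k$ and $M$.

Both assumptions are in force throughout. The orthogonality conditions are finite in number, so for every $k$ there are cosine polynomials satisfying Assumption 1 for some $M$. Any finite number of them can be chosen mutually orthogonal.

The edge set is $\mathsf E=\{\{i,j\}:\theta_{ij}>0\}$. Put $\psi_{ij}(x)=\theta_{ij}u_{ij}(x_i)u_{ji}(x_j)$. For $S\subseteq\mathsf V$, define
$$\ell_S(x)=\sum_{\mathcal M}\prod_{e\in\mathcal M}\psi_e(x),$$
where $\mathcal M$ runs over all sets of disjoint edges within $S$, including the empty set. This is the matching polynomial of Heilmann and Lieb (1972). We abbreviate $S\setminus\{v\}$ by $S-v$.

**Lemma 1.** Each $\ell_S$ is a probability density with respect to $\gamma$. For $v\in S$, integrating out $x_v$ gives $\ell_{S-v}$, and $1/2\le\ell_S/\ell_{S-v}\le3/2$.

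**Definition 2.** In the *pointwise model*, the vectors $(Z^1_t,\ldots,Z^p_t)$, $t=1,\ldots,d$, are independent with density $\ell_{\mathsf V}$. We write $Q_\theta$ for the joint law of the Gram matrices of $n$ subjects.

Each curve is marginally Gaussian. Given the other curves, $Z^i_t$ has the first $k-1$ moments of $N(0,1)$. Thus the case $k=4$ allows dependence through the conditional kurtosis.

Let $\theta^S$ be obtained from $\theta$ by deleting all edges not contained in $S$. Under $\theta^S$, the curves in $S$ keep their joint law and the others are independent noise. We also put
$$\sigma_v^2(S)=\sum_{w\in S}\theta_{vw}^2,\qquad \sigma_v^2=\sigma_v^2(\mathsf V).$$

### 2.3. The Precision Operator

Let $\Sigma_{ij}$ be the covariance operators between the second-level spaces. The correlation operators are defined by $\Sigma_{ij}=\Sigma_{ii}^{1/2}C_{ij}\Sigma_{jj}^{1/2}$, and FAPO is $\Theta=\{C_{ij}\}^{-1}$. Its nonzero off-diagonal entries are the edges of the additive conditional independence graph (Li and Solea 2018, Theorem 2).

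**Proposition 1.** Take Gaussian radial basis kernels. For $i\neq j$, the operator $C_{ij}$ has finite rank and norm $\theta_{ij}$. If for each $i$ the functions $u_{ij}$, $j\ne i$, are mutually orthogonal, then
$$\|\Theta_{ij}\|=\theta_{ij}/(1-\theta_{ij}^2),$$
so that $\mathsf E$ is the additive conditional independence graph.

## 3. Sample Size for a Single Edge

In this section $p$ is fixed. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $p,k,M$ and an error probability $\alpha\in(0,1)$. We write KL for Kullback–Leibler divergence and TV for total variation distance.

For an edge $\{i,j\}$ and $b\ge1$, define
$$N_{ij}(b)=\frac1{d\theta_{ij}^2}+\min_{\pi}\left\{\max_{v\in\pi}\frac d{\sigma_v^2}+\max_{e\in\pi}\frac b{\theta_e^2}\right\}.\tag{1}$$
The minimum is over all paths $\pi$ from $i$ to $j$, including the edge itself. The first maximum is over the vertices of $\pi$, endpoints included, and the second is over its edges. We show that the required sample size lies between $cN_{ij}(1)$ and $CN_{ij}(\log d)$.

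### 3.1. Lower Bound

The first lemma says that a vertex whose edges are collectively weak cannot be told from an isolated vertex.

**Lemma 2.** There are positive constants $c_0,C$, depending only on $k$ and $M$, such that, if $v\in S$ and $n\sigma_v^2(S)\le c_0d$, then
$$\mathrm{KL}(Q_{\theta^S}\,\|\,Q_{\theta^{S-v}})\le Cn\sigma_v^2(S)\,d^{1-k/2}.$$

The second lemma says that longer records do not help across a weak cut. Let $\theta'$ be $\theta$ with the edge $\{i,j\}$ deleted.

**Lemma 3.** Suppose $i\in A\subset\mathsf V$ and $j\notin A$, and let $\beta=\max\{\theta_{vw}:v\in A,\ w\notin A\}$. Then, for every $d$,
$$\mathrm{TV}(Q_\theta,Q_{\theta'})\le C\sqrt n\,\theta_{ij}\exp(Cn\beta^2).$$

Together they give the lower bound.

**Theorem 1.** If $n\le cN_{ij}(1)$, then $\mathrm{TV}(Q_\theta,Q_{\theta'})\le\alpha$. Hence the two error probabilities of any nested test for the edge $\{i,j\}$ sum to at least $1-\alpha$, even if the rest of the model is known.

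### 3.2. Estimation

Factor the $i$th Gram matrix as $BB^{\mathsf T}$, with $B$ of size $n\times d$, and multiply $B$ on the right by an independent Haar orthogonal matrix. The resulting rows are jointly distributed as $\tilde Z^i_a=O_iZ^i_a$, where $O_1,\ldots,O_p$ are unknown orthogonal matrices independent of the data. For $U,U'\in O(d)$, let
$$T_{vw}(U,U')=\frac1{nd}\sum_{a=1}^n\sum_{t=1}^d u_{vw}\{(U\tilde Z^v_a)_t\}\,u_{wv}\{(U'\tilde Z^w_a)_t\},$$
$$\delta(U,U')=1-\frac1d\sum_{t,s}U_{ts}^2\,(U'_{ts})^2 .$$
The discrepancy $\delta$ is small when $U$ and $U'$ pick out nearly the same time coordinates in nearly the same order. The next lemma shows that $T_{vw}$ measures it.

**Lemma 4.** Condition on the $O_i$, and put $\delta=\delta(UO_v,U'O_w)$ and $T=T_{vw}(U,U')$. Then
$$\theta_{vw}(1-4M\sqrt\delta)\le ET\le\theta_{vw}(1-\delta/2),\qquad P(|T-ET|>x)\le2e^{-ndx^2/(8M^4)}.$$

Let $\mathcal N$ be an $\varepsilon$-net of $O(d)$ in operator norm with at most $(3/\varepsilon)^{d^2}$ elements. Split the subjects into three groups of size $\lfloor n/3\rfloor$, and use one group for each of the following steps. If $n<3$, return the empty graph.

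1. For each ordered pair $(v,w)$, maximize $T_{vw}$ over $\mathcal N\times\mathcal N$. Call the first component of the maximizer $U_{v|w}$.
2. Consider each sequence of distinct vertices $i=v_0,\ldots,v_L=j$ and each choice of vertices $w_r\ne v_r$. Put $U_0=U_{v_0|w_0}$. For $r=1,\ldots,L$, put $U_r=\Pi U_{v_r|w_r}$, where the permutation matrix $\Pi$ maximizes $T_{v_{r-1}v_r}(U_{r-1},\Pi U_{v_r|w_r})$. Record $(U_0,U_L)$ as a candidate for $(i,j)$.
3. Put $\{i,j\}$ in $\hat{\mathsf E}$ if $T_{ij}$ exceeds $C_1/\sqrt{nd}$ at some candidate.

The procedure uses the shapes $u_{ij}$, but not the strengths or the graph.

**Theorem 2.** There are constants $\varepsilon,C_1,C$ such that, for every $\theta$, with probability at least $1-\alpha$,
$$\big\{\{i,j\}\in\mathsf E:\ n\ge CN_{ij}(\log d)\big\}\subseteq\hat{\mathsf E}\subseteq\mathsf E .$$

### 3.3. Consequences

Let the edge $\{1,2\}$ have strength $\rho\le\min(1/d,\theta_0/2)$, and give all other edges strength $\theta_0/2$. Evaluating (1) yields Table 1. The law of $(X^1,X^2)$ is the same in every row. For orthogonal shapes, so is $\|\Theta_{12}\|$.

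**Table 1.** Order of the sample size a nested procedure needs to find the edge $\{1,2\}$.

| Other edges | Role of $\{1,2\}$ | Sample size |
|---|---|---|
| none, or $\{1,3\}$ | only edge at vertex 2 | $d/\rho^2$ |
| $\{1,3\},\{2,4\}$ | bridge between strong edges | between $1/\rho^2$ and $(\log d)/\rho^2$ |
| $\{1,3\},\{2,3\}$ | closes a cycle | $1/(d\rho^2)$ |

The logarithm cannot be deleted from Theorem 2. For large $d$, take $\theta_{13}=\theta_{24}=\theta_0/2$, $\theta_{34}=d^{-1/2}$ and $\theta_{12}=d^{-1}$. Then $N_{12}(1)\asymp d$, but Lemma 3 with $A=\{1,3\}$ shows that order $d\log d$ subjects are necessary.

For recovery of the whole graph in the worst case, the bounds match.

**Corollary 1.** Let $\alpha<1/3$ and $0<\rho\le\theta_0$, and consider all models whose edges have strength at least $\rho$. The smallest $n$ at which a nested procedure recovers $\mathsf E$ with probability at least $1-\alpha$ in every such model is of order $d/\rho^2$. For unrestricted procedures it is of order $\max\{1,1/(d\rho^2)\}$.

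Thus the smallest edge strength that can be guaranteed is of order $\sqrt{d/n}$ for nested procedures, against $1/\sqrt{nd}$ in general.

## 4. Large Networks and the Core of the Graph

When $p$ is large, many weak edges can jointly reveal the time coordinates of a vertex. Following the notion of a core in Seidman (1983), let $\mathsf K_\lambda$ be the largest set $S$ such that $\sigma_v^2(S)>\lambda$ for all $v\in S$. It exists because a union of such sets is again such a set. It is empty exactly when $\lambda$ is at least the *weighted degeneracy*
$$\lambda_*=\max_{S\ne\emptyset}\ \min_{v\in S}\sigma_v^2(S).$$

**Theorem 3.** The following statements hold with constants that do not depend on $p$.

1. If $0<\lambda\le c_0d/n$, then $\mathrm{KL}(Q_\theta\,\|\,Q_{\theta^{\mathsf K_\lambda}})\le Cpn\lambda\, d^{1-k/2}$.
2. Suppose $k\ge6$ and $p\le d$. Then $\mathrm{TV}(Q_\theta,Q_0)\le\alpha$ if $n\lambda_*\le cd$, and $\mathrm{TV}(Q_\theta,Q_0)\ge1-\alpha$ if $n\lambda_*\ge Cd$.

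For $k\ge6$ and $p\le d$, part 1 says that all edges outside the core at level $cd/n$ can be deleted at once with little change in the law of the Gram matrices. To illustrate part 2, use one shape for all edges and a common strength $\rho\le\theta_0/p$. A complete graph is detected with order $d/(p\rho^2)$ subjects. A star needs order $d/\rho^2$, as many as a single edge, although its center has the same degree as a vertex of the complete graph.

## 5. The Thresholding Estimator

Li and Solea estimate the correlation operators by $\hat C_{ii}=I$ and
$$\hat C_{ij}=(\hat\Sigma_{ii}+\epsilon_nI)^{-1/2}\hat\Sigma_{ij}(\hat\Sigma_{jj}+\epsilon_nI)^{-1/2},\qquad i\ne j.$$
They put $\hat\Theta=\{\hat C_{ij}\}^{-1}$ and report the pairs with $\|\hat\Theta_{ij}\|>\rho_n$. The choices in their Theorem 5 and Corollary 3 satisfy
$$\sqrt n\,\epsilon_n\to\infty,\qquad \sqrt n\,\epsilon_n\rho_n\to\infty.\tag{2}$$

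**Theorem 4.** Fix $p$, and let $n,d\to\infty$ with $n\le d^{k-2}$. Suppose the nested kernels are nonrandom and bounded by 1; they may vary with $n$ and $d$. If (2) holds, the thresholding estimator returns the empty graph with probability tending to 1.

Since $k$ is arbitrary, there are models with fixed edge strengths in which this estimator needs more than any prescribed power of $d$ subjects. By Corollary 1, the requirement can be lowered to order $d$ within the nested framework, and no further. Without that restriction, one subject suffices for large $d$. There is no conflict with the consistency theory of Li and Solea, which holds the distribution fixed.

## 6. Discussion

In the pointwise model, the obstacle is the reduction of each vertex to its Gram matrix, so no choice of nested kernel, regularization or penalty removes it. A kernel that uses the time axis, such as $\int k_0\{f(t),g(t)\}\,dt$ for a scalar kernel $k_0$, is not subject to Lemma 2. Within the nested framework, Table 1 shows that it can pay greatly to use other vertices when testing a pair.

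The results have definite limits. The marginal covariance is isotropic on a $d$-dimensional space. Distinct eigenvalues would carry information about the time axis, and we do not treat that case. The interactions are of higher order than the mean and variance effects simulated by Li and Solea, so our bounds do not apply to those simulations. Nor do they concern the exponent in their convergence rate for a fixed distribution.

Three questions remain open: the exact logarithmic factor in (1), a version of Theorem 2 with constants free of $p$, and whether these sample sizes can be attained in polynomial time.

## Supplementary Materials: Proofs

### S.1. Standard Facts

We use the Bakry–Émery criterion (Bakry, Gentil, and Ledoux 2014, Chapters 4 and 5). Let $\nu\propto e^{-\Psi}$ be a probability measure on a Euclidean space or on $SO(d)$, with $\Psi\in C^2$. Say that $\nu$ has *curvature* $b>0$ if $\mathrm{Ric}+\nabla^2\Psi\succeq bI$. In that case:

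- $\mathrm{var}_\nu f\le b^{-1}E_\nu|\nabla f|^2$ (the Poincaré inequality);
- $\nu(|f-E_\nu f|>x)\le2\exp\{-bx^2/(2L^2)\}$ for every $L$-Lipschitz $f$;
- $\mathrm{KL}(\mu\|\nu)\le(2b)^{-1}E_\mu|\nabla\log(d\mu/d\nu)|^2$.

If $\nu\propto e^f\mu$ has curvature $b$, the last inequality reads
$$\log E_\mu e^f\le E_\mu f+(2b)^{-1}E_\mu|\nabla f|^2.\tag{3}$$
In the Frobenius metric, $SO(d)$ has $\mathrm{Ric}=\{(d-2)/4\}I$ and diameter at most $\pi\sqrt d$. Its geodesics are $s\mapsto We^{sA}$ with $A$ antisymmetric (Meckes 2019).

We also need three elementary estimates. First, let $f\in L_2(\gamma)$ depend only on the coordinates in $J\subseteq\{1,\ldots,d\}$ and have no Hermite components of degree below $m\ge1$. Identify its component of degree $r$ isometrically with a symmetric tensor $f_r$. For orthogonal $W$ with principal submatrix $W_{JJ}$, we have $\langle f,f\circ W\rangle=\sum_{r\ge m}\langle W_{JJ}^{\otimes r}f_r,f_r\rangle$. Since $\sum_r r\|f_r\|^2=\|\nabla f\|^2$,
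$$|\langle f,f\circ W\rangle|\le\|W_{JJ}\|^m\|f\|^2,\qquad|\nabla_W\langle f,f\circ W\rangle|\le\|W_{JJ}\|^{m-1}\|\nabla f\|^2.\tag{4}$$

Second, let $W$ be Haar distributed on $SO(d)$, and let $|J|=s$. The unit sphere of $\mathbb R^J$ has a $1/4$-net of size at most $9^s$, and $\|W_{JJ}\|\le2\max|x^{\mathsf T}Wy|$ over $x,y$ in this net. Also $E(x^{\mathsf T}Wy)^{2m}\le(2m/d)^m$. Hence
$$\big(E\|W_{JJ}\|^{2m}\big)^{1/2}\le9^s(8m/d)^{m/2}.\tag{5}$$

Third, for $0\le x\le1/(2e)$, the bound $\binom ds\le(ed/s)^s$ gives
$$\sum_{s=1}^d\binom dsx^s(s/d)^{ks/2}\le d^{1-k/2}\sum_{s\ge1}(ex)^ss^{k/2-1}\le C_k\,x\,d^{1-k/2}.\tag{6}$$

### S.2. Proofs for Section 2

**Proof of Lemma 1.** Sort the matchings by the partner of $v$. This gives
$$\ell_S=\ell_{S-v}+\sum_{w\in S-v}\psi_{vw}\,\ell_{S-v-w}.$$
Each $\psi_{vw}$ integrates to zero in $x_v$, which proves the statement about marginals. The ratios $r_{S,v}=\ell_S/\ell_{S-v}$ satisfy
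$$r_{S,v}=1+\sum_{w\in S-v}\psi_{vw}/r_{S-v,w}.\tag{7}$$
Since $\sum_w\|\psi_{vw}\|_\infty\le1/12$, induction on $|S|$ gives $|r_{S,v}-1|\le1/6$. In particular, every $\ell_S$ is positive. ∎

We record one more consequence of (7). Let $\mathrm{osc}_wf$ be the supremum of the change in $f$ when only $x_w$ changes, and put $\mathrm{Osc}\,f=\sum_w\mathrm{osc}_wf$. Then
$$\mathrm{Osc}\,r_{S,v}\le1.\tag{8}$$
Indeed, $\mathrm{Osc}\,\psi_{vw}\le4\|\psi_{vw}\|_\infty$. If $r\ge1/2$ and $\mathrm{Osc}\,r\le1$, then $\mathrm{Osc}(1/r)\le4$, so $\mathrm{Osc}(\psi_{vw}/r)\le12\|\psi_{vw}\|_\infty$. Summing over $w$ proves (8) by induction.

**Proof of Proposition 1.** For $J\subseteq\{1,\ldots,d\}$, put $u_{ij,J}(z)=\prod_{t\in J}u_{ij}(z_t)$. These functions are orthonormal as $J$ varies. By Lemma 1, the density of $(Z^i,Z^j)$ with respect to $\gamma$ is
$$1+\sum_{J\ne\emptyset}\theta_{ij}^{|J|}u_{ij,J}(z^i)\,u_{ji,J}(z^j).\tag{9}$$
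The Gaussian kernel space contains no nonzero constant and is dense in $L_2(\gamma)$. Therefore $\Sigma_{ii}^{1/2}f\mapsto f-Ef$ extends to a unitary map onto the centered functions in $L_2(\gamma)$. Under these maps, $C_{ij}$ becomes $\sum_{J\ne\emptyset}\theta_{ij}^{|J|}u_{ij,J}\otimes u_{ji,J}$, which has finite rank and norm $\theta_{ij}$.

If the shapes at each vertex are orthogonal, $\{C_{ij}\}$ is the direct sum of an identity and one $2\times2$ block for each edge and each nonempty $J$. The block has diagonal entries 1 and off-diagonal entries $\theta_{ij}^{|J|}$. Inverting the blocks gives the result. ∎

### S.3. Proof of Lemma 2

Here all constants depend only on $k$ and $M$. Write $\sigma^2=\sigma_v^2(S)$, and note that $\sigma\le\theta_0$.

*Step 1: the conditional density.* Let $y=(x_w)_{w\in S-v}$ have density $\ell_{S-v}$. By (7), the conditional density of $x_v$ given $y$ is $1+\phi_y$, where
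$$\phi_y(x)=\sum_{w\in S-v}\theta_{vw}u_{vw}(x)g_w(y),\qquad g_w=u_{wv}(x_w)/r_{S-v,w}.$$
Given the other coordinates of $y$, the density of $x_w$ is $r_{S-v,w}$. So $g_w$ has conditional mean zero. Also $|g_w|\le2M$, and $\mathrm{Osc}\,g_w\le8M$ by (8). It follows that
$$\sum_w|Eg_wg_{w'}|\le2M\sum_w\mathrm{osc}_wg_{w'}\le16M^2 .$$
Thus the covariance matrix of the $g_w$ has norm at most $16M^2$. For every $x$ and each derivative of order $q=0,1,2$,
$$E_y\phi_y(x)=0,\qquad E_y\{\phi_y^{(q)}(x)\}^2\le16M^4\sigma^2.\tag{10}$$
Put $R(x,x')=E_y\{\phi_y(x)\phi_y(x')\}$ and $h=\log(1+R)$. By (10) and the Cauchy–Schwarz inequality, $R$ and its derivatives up to order two are bounded by $16M^4\sigma^2$. For small $\theta_0$, the function $h$ is therefore well defined and even, and $\|\nabla^2h\|\le\tau$, where $\tau=C\sigma^2\le1/4$.

*Step 2: a random rotation.* Under $\theta^S$, apply one Haar rotation in $SO(d)$ to all of $Z^v_1,\ldots,Z^v_n$. The Gram matrices do not change. The law of the data under $\theta^{S-v}$ is invariant under such rotations. Relative to it, the likelihood ratio of the rotated data has second moment $EK(W)^n$, where $W$ is Haar and
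$$\begin{aligned}K(W)&=E_{y_1,\ldots,y_d}\int\prod_t\{1+\phi_{y_t}(z_t)\}\{1+\phi_{y_t}((Wz)_t)\}\,d\gamma(z)\\&=\int\prod_t\{1+R(z_t,(Wz)_t)\}\,d\gamma(z).\end{aligned}$$
By data processing and Jensen's inequality, the divergence in the lemma is at most $\log EK^n$. We bound this through the Hessian of $F=\log K$, in the spirit of second-order concentration (Bobkov, Chistyakov, and Götze 2017).

*Step 3: the Hessian.* Let $H(z,z')=\sum_th(z_t,z_t')$. Fix $W$ and an antisymmetric matrix $A$, and put $\Phi_s(z)=H(z,We^{sA}z)$. The probability measure $\mu\propto e^{\Phi_0}\gamma$ is symmetric and has curvature $1-2\tau\ge1/2$. The vector field
$$\xi(z)=W^{\mathsf T}(\nabla_{z'}H)(z,Wz)$$
is odd and $2\tau$-Lipschitz. Both $z$ and $\xi$ have mean zero under $\mu$, so the Poincaré inequality gives
$$E_\mu|Az|^2\le2\|A\|_F^2,\qquad E_\mu|A\xi|^2\le8\tau^2\|A\|_F^2.$$
With dots denoting derivatives at $s=0$, we have $\dot\Phi=\xi^{\mathsf T}Az$ and
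$$|\nabla\dot\Phi|\le2\tau|Az|+|A\xi|,\qquad|\ddot\Phi|\le\tau|Az|^2+|A\xi|\,|Az|.$$
The second derivative of $F(We^{sA})$ at zero is $E_\mu\ddot\Phi+\mathrm{var}_\mu\dot\Phi$. By the Poincaré inequality again, its absolute value is at most $(6\tau+64\tau^2)\|A\|_F^2$. Since $\nabla F$ vanishes at a maximizer of $F$, we obtain, everywhere on $SO(d)$,
$$\|\nabla^2F\|\le C\sigma^2,\qquad|\nabla F|\le C\sigma^2\sqrt d.\tag{11}$$

*Step 4: typical values.* Expanding the product that defines $K$ gives
$$K(W)-1=\sum_{J\ne\emptyset}E_y\langle\phi_J,\phi_J\circ W\rangle,\qquad\phi_J(z)=\prod_{t\in J}\phi_{y_t}(z_t).$$
If $|J|=s$, then $\phi_J$ has no Hermite components of degree below $ks$. By (10), both $E_y\|\phi_J\|^2$ and $E_y\|\nabla\phi_J\|^2$ are at most $(C\sigma^2)^s$. Apply (4), then (5) with $m=ks$ and $m=ks-1$, and then (6). In $L_2$ of Haar measure,
$$\|K-1\|_2+d^{-1/2}\|\nabla K\|_2\le\sum_{s=1}^d\binom ds(C\sigma^2)^s(s/d)^{ks/2}\le C\sigma^2d^{1-k/2}.$$
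Hence $EF\le E(K-1)\le C\sigma^2d^{1-k/2}$. Splitting according to whether $K\ge1/2$ and using (11), we also get
$$E|\nabla F|^2\le4E|\nabla K|^2+C\sigma^4d\,E(K-1)^2\le C\sigma^4d^{3-k}.$$

*Step 5: conclusion.* Suppose $n\sigma^2\le c_0d$ with $c_0$ small. By (11), the measure on $SO(d)$ with density proportional to $e^{nF}$ has curvature $d/24$. Put $\eta=n\sigma^2d^{1-k/2}$, so that $\eta\le c_0$. By (3),
$$\log EK^n\le nEF+\frac{12n^2}dE|\nabla F|^2\le C(\eta+\eta^2)\le C'\eta.\qquad∎$$

### S.4. Proofs of Lemma 3 and Theorem 1

**Proof of Lemma 3.** Replace $\theta_{ij}$ by $s\theta_{ij}$, $0\le s\le1$, and let dots denote derivatives in $s$. Put $B=\mathsf V\setminus A$. The marginal densities $\ell_A$ and $\ell_B$ do not depend on $s$.

By Lemma 1, the ratio $r=\ell_{\mathsf V}/(\ell_A\ell_B)$ lies between two positive constants. The difference $\ell_{\mathsf V}-\ell_A\ell_B$ is a sum over matchings that cross the cut, so $|r-1|\le C\beta$. Also $|\dot r|\le C\theta_{ij}$.

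Let $x_t$ and $y_t$ collect the time-$t$ data of all $n$ subjects in $A$ and in $B$, respectively. The pairs $(x_t,y_t)$ are iid. Their density is $\Lambda=\prod_{a=1}^nr_a$ with respect to the product $\nu$ of their two marginal laws, where $r_a$ is $r$ evaluated at subject $a$. Because the marginals are fixed, $\dot\Lambda$ integrates to zero in either argument.

Since $r_a$ has mean 1 under $\nu$, Taylor's formula gives $\int\Lambda^qd\nu\le e^{Cn\beta^2}$ for $q=-2$ and $q=7$. Under $\Lambda\nu$, the score $\dot\Lambda/\Lambda$ is a sum of $n$ independent centered terms bounded by $C\theta_{ij}$. Therefore
$$\int\dot\Lambda^4d\nu\le\Big\{\int(\dot\Lambda/\Lambda)^8\Lambda\,d\nu\Big\}^{1/2}\Big\{\int\Lambda^7d\nu\Big\}^{1/2}\le Cn^2\theta_{ij}^4e^{Cn\beta^2}.$$

Let $D$ be any function of the Gram matrices with values in $[0,1]$. It is unchanged by separate permutations of the $x_t$ and of the $y_t$. Define $f(x_1,y_1)=E(D\mid x_1,y_1)$ and $f_2=E(D\mid x_1,y_1,x_2,y_2)$ by integrating out the remaining pairs, and put
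$$g=f_2-f(x_1,y_1)-f(x_2,y_2)+ED.$$
The Hoeffding decomposition gives $\binom d2Eg^2\le\mathrm{var}\,D\le1/4$, so $Eg^2\le d^{-2}$.

Let $g^*$ be $g$ with $y_1$ and $y_2$ interchanged. This interchange does not alter $f_2$, and so
$$f(x_1,y_1)+f(x_2,y_2)-f(x_1,y_2)-f(x_2,y_1)=g^*-g.$$
Multiply by $\dot\Lambda(x_1,y_1)$ and integrate against $\nu\otimes\nu$. The last three terms on the left vanish. The interchange preserves $\nu\otimes\nu$, so Hölder's inequality gives
$$\Big|\int f\dot\Lambda\,d\nu\Big|\le2(Eg^2)^{1/2}\Big(\int\dot\Lambda^4d\nu\Big)^{1/4}\Big(\int\Lambda^{-2}d\nu\Big)^{1/2}\le\frac Cd\sqrt n\,\theta_{ij}e^{Cn\beta^2}.$$
The derivative of $ED$ in $s$ is $d$ times $\int f\dot\Lambda\,d\nu$. Integrating over $s$ and taking the supremum over $D$ proves the lemma. ∎

**Proof of Theorem 1.** One of the two summands in (1) is at least $n/(2c)$.

Suppose it is the first, so that $nd\theta_{ij}^2\le2c$. The single-time densities under $\theta$ and $\theta'$ are bounded below by $2^{-p}$ and differ by at most $C\theta_{ij}$. Hence the divergence between the laws of the full data is at most
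$$Cnd\theta_{ij}^2,\tag{12}$$
and Pinsker's inequality gives $\mathrm{TV}(Q_\theta,Q_{\theta'})\le C\sqrt c$.

Otherwise, every path from $i$ to $j$ contains a vertex with $n\sigma_v^2\le4cd$ or an edge with $n\theta_e^2\le4c$. Let $S=\{v:n\sigma_v^2>4cd\}$, and take $4c\le c_0$. Remove the vertices outside $S$ one at a time. Lemma 2 and Pinsker's inequality give
$$\mathrm{TV}(Q_\theta,Q_{\theta^S})+\mathrm{TV}(Q_{\theta'},Q_{(\theta')^S})\le C\sqrt c.$$
If $i$ or $j$ lies outside $S$, then $\theta^S=(\theta')^S$. If both lie in $S$, let $A$ consist of the vertices reachable from $i$ within $S$ along edges with $n\theta_e^2>4c$. Then $j\notin A$, and Lemma 3 applies to $\theta^S$ with $n\theta_{ij}^2\le n\beta^2\le4c$.

In all cases $\mathrm{TV}(Q_\theta,Q_{\theta'})\le C\sqrt c$, with $C$ independent of $c\le1$. This is at most $\alpha$ for small $c$. ∎

### S.5. Proofs of Lemma 4, Theorem 2 and Corollary 1

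We condition on the $O_v$ and replace each matrix $U$ applied at vertex $v$ by $UO_v$. A translate of an $\varepsilon$-net is an $\varepsilon$-net, so we may assume $O_v=I$, with nets that depend on $v$.

**Proof of Lemma 4.** Write $\vartheta=\theta_{vw}$, and let $a$ and $b$ be the $t$th rows of $U$ and $U'$. Put
$$f=u_{vw}(a^{\mathsf T}Z^v),\qquad g=u_{wv}(b^{\mathsf T}Z^w),\qquad\delta_t=1-\sum_sa_s^2b_s^2.$$
By (9), $Efg=\sum_{J\ne\emptyset}\vartheta^{|J|}f_Jg_J$, where $f_J=\langle f,u_{vw,J}\rangle$ and $g_J=\langle g,u_{wv,J}\rangle$. Bessel's inequality gives $\sum_J|f_Jg_J|\le1$. The Hermite expansion gives $|f_{\{s\}}|\le|a_s|^k\le a_s^2$, and likewise for $g$. Thus $x=\sum_s|f_{\{s\}}g_{\{s\}}|\le1-\delta_t$, and
$$Efg\le\vartheta x+\vartheta^2(1-x)\le\vartheta(1-\delta_t/2).$$

For the lower bound, choose $s$ maximizing $a_s^2$. Then $a_s^2\ge1-\delta_t$. Also $1-\delta_t\le b_s^2+(1-a_s^2)$, so $b_s^2\ge1-2\delta_t$. Up to sign, both $a$ and $b$ are therefore within $2\sqrt{\delta_t}$ of the $s$th coordinate vector. Since the shapes are even and $M$-Lipschitz, $f$ and $g$ are within $2M\sqrt{\delta_t}$ in $L_2$ of $u_{vw}(Z^v_s)$ and $u_{wv}(Z^w_s)$. These two variables have covariance $\vartheta$, and by (9) the covariance form has norm $\vartheta$. Hence $Efg\ge\vartheta(1-4M\sqrt{\delta_t})$. Averaging over $t$ and using Jensen's inequality proves both bounds on $ET$.

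Finally, $T$ is $M^2\{2/(nd)\}^{1/2}$-Lipschitz in the data at $v$ and $w$. The law of these data has curvature $1/2$, because $\|\nabla^2\log(1+\psi_{vw})\|\le1/2$. This gives the tail bound. ∎

**Proof of Theorem 2.** We need two properties of $\delta$.

First, $\delta$ satisfies the triangle inequality. To see this, choose $t$ uniformly, and for each matrix independently draw an index with probabilities given by the squares of its $t$th row. Then $\delta(U,U')$ is the probability that the two indices differ.

Second, put $\delta_0(U)=\min_\Pi\delta(U,\Pi)$, the minimum being over permutation matrices. The squared entries of $U'$ form a doubly stochastic matrix, so Birkhoff's theorem gives $\delta_0(U)\le\delta(U,U')$. Moreover, $\delta$ is unchanged when the rows of both arguments are permuted in the same way. Hence $\delta_0(\Pi U)=\delta_0(U)$, and
$$\min_\Pi\delta(U,\Pi U')\le\delta_0(U)+\delta_0(U').\tag{13}$$

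Now fix an edge with $n\ge CN_{ij}(\log d)$. Take a path attaining the minimum in (1), and let $w_r$ be the strongest neighbor of $v_r$. Then $n\theta_{v_rw_r}^2\ge Cd/p$, and $n\theta_e^2\ge C\log d$ for each edge $e$ of the path.

For each pair of vertices involved, step 1 considers at most $(3/\varepsilon)^{2d^2}$ pairs of matrices. Given step 1, step 2 considers at most $(d!)^2$ pairs. Take $C$ large in terms of $\varepsilon$. By Lemma 4 and a union bound, with probability at least $1-\alpha/p^2$, each of these statistics $T_{vw}$ is within $\varepsilon\theta_{vw}$ of its conditional mean. We work on this event, and write $C'$ for constants depending only on $M$.

In step 1, the net contains a pair within $\varepsilon$ of $(I,I)$, and this pair has $\delta\le4\varepsilon$. By the two bounds on the mean in Lemma 4, the maximizer has $\delta\le C'\varepsilon^{1/2}$. Thus $\delta_0(U_{v_r|w_r})\le C'\varepsilon^{1/2}$ for all $r$.

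In step 2, (13) shows that some permutation achieves $\delta\le C'\varepsilon^{1/2}$ at each stage. By Lemma 4, the selected one achieves $\delta(U_{r-1},U_r)\le C'\varepsilon^{1/4}$. Hence $\delta(U_0,U_L)\le C'p\,\varepsilon^{1/4}$. For small $\varepsilon$, the conditional mean of $T_{ij}(U_0,U_L)$ in step 3 is then at least $\theta_{ij}/2$.

The total number of candidates depends only on $p$. Choose $C_1$ so that, with probability at least $1-\alpha/2$, all statistics in step 3 are within $C_1/\sqrt{nd}$ of their conditional means. For a non-edge these means are zero, so no non-edge is selected. Our edge has $nd\theta_{ij}^2\ge C$, so it is selected when $C>16C_1^2$. A union bound over the edges completes the proof. ∎

**Proof of Corollary 1.** Using the edge itself as the path gives $N_{ij}(\log d)\le3d/\rho^2$, so Theorem 2 gives the upper bound for nested procedures. Theorem 1, applied to a graph with one edge of strength $\rho$, gives the lower bound. An unrestricted procedure can compute $T_{ij}(I,I)$ from the true coordinates and threshold it at $\rho/2$. By Lemma 4 this succeeds when $nd\rho^2\ge C$. The converse follows from (12). ∎

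### S.6. Proof of Theorem 3

*Part 1.* If $S$ strictly contains $\mathsf K_\lambda$, then some $v\in S$ has $\sigma_v^2(S)\le\lambda$, and this vertex is not in $\mathsf K_\lambda$. Removing such vertices in turn gives a chain $\mathsf V=S_0\supset\cdots\supset S_m=\mathsf K_\lambda$ with $m\le p$.

Write $Q^{(r)}=Q_{\theta^{S_r}}$. The ratio $dQ^{(r)}/dQ^{(r+1)}$ depends only on the Gram matrices in $S_r$, and these have the same law under $Q^{(0)}$ and $Q^{(r)}$. Therefore
$$\mathrm{KL}(Q^{(0)}\|Q^{(m)})=\sum_{r<m}\mathrm{KL}(Q^{(r)}\|Q^{(r+1)}).$$
Lemma 2 bounds each term by $Cn\lambda d^{1-k/2}$.

*Part 2.* We may assume $\lambda_*>0$. Part 1 with $\lambda=\lambda_*$ gives $\mathrm{KL}(Q_\theta\|Q_0)\le Cn\lambda_*/d$ when $n\lambda_*\le c_0d$. This proves the first assertion.

For the second, let $S$ attain $\lambda_*$, and put $\omega=\sum_{e\subseteq S}\theta_e^2\ge|S|\lambda_*/2$. Take $\varepsilon=(16M)^{-2}$. Reject $\theta=0$ if
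$$T_S(U)=\sum_{\{v,w\}\subseteq S}\theta_{vw}T_{vw}(U_v,U_w)>\omega/4$$
for some $U=(U_v)_{v\in S}\in\mathcal N^S$.

Under $\theta=0$ and for fixed $U$, $T_S(U)$ is an average of $nd$ independent copies of $f=\sum_{e\subseteq S}\psi_e$ under $\gamma$. We have $Ef=0$ and $\|\nabla^2f\|\le1/6$. By orthogonality, $E|\nabla f|^2\le2M^2\omega$. So (3) gives $\log Ee^{sf}\le2M^2s^2\omega$ for $0\le s\le1$. Taking $s=1/(16M^2)$, the probability of rejection is at most
$$(3/\varepsilon)^{|S|d^2}\exp\{-nd\omega/(128M^2)\}.$$
This is at most $\alpha/2$ when $n\lambda_*\ge Cd$.

Under $\theta$, choose $U_v\in\mathcal N$ within $\varepsilon$ of $O_v^{-1}$. Lemma 4 gives $ET_S(U)\ge\omega/2$. The statistic is an average over independent subjects of terms bounded by $M^2\sum_{e\subseteq S}\theta_e$, so its variance is at most $M^4|S|^2\omega/n$. By Chebyshev's inequality, the probability of not rejecting is at most $32M^4p/(n\lambda_*)$. Since $p\le d$, this is at most $\alpha/2$ for large $C$. ∎

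### S.7. Proof of Theorem 4

Let $\kappa_i$ be the kernel at vertex $i$, and put $\mu_{ij,J}=\int\kappa_i(\cdot,z)u_{ij,J}(z)\,d\gamma(z)$. By (9), for $i\ne j$,
$$\Sigma_{ij}=\sum_{J\ne\emptyset}\theta_{ij}^{|J|}\,\mu_{ij,J}\otimes\mu_{ji,J}.$$
The squared norm of $\mu_{ij,J}$ is the integral of $\kappa_i(z,z')u_{ij,J}(z)u_{ij,J}(z')$. A nested kernel is unchanged when $z$ and $z'$ are rotated together. We may therefore replace $u_{ij,J}(z)u_{ij,J}(z')$ by its average over $SO(d)$, whose squared $L_2$ norm is $E\langle u_{ij,J},u_{ij,J}\circ W\rangle^2$.

Since $|\kappa_i|\le1$, the Cauchy–Schwarz inequality with (4) and (5) gives $\|\mu_{ij,J}\|^2\le C_k^s(s/d)^{ks/2}$, where $s=|J|$. By (6) and $n\le d^{k-2}$,
$$\|\Sigma_{ij}\|\le Cd^{1-k/2}\le Cn^{-1/2}.$$
For kernels bounded by 1, the variance formula for sample means in a Hilbert space gives $E\|\hat\Sigma_{ij}-\Sigma_{ij}\|\le Cn^{-1/2}$ with an absolute constant. Hence
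$$\|\hat C_{ij}\|\le\|\hat\Sigma_{ij}\|/\epsilon_n=O_P(n^{-1/2}\epsilon_n^{-1}),$$
which tends to zero by (2). As $p$ is fixed, the Neumann series for $\hat\Theta$ gives $\max_{i\ne j}\|\hat\Theta_{ij}\|=O_P(n^{-1/2}\epsilon_n^{-1})$. By (2), this is $o_P(\rho_n)$. ∎

## References

Auddy, A., and Yuan, M. (2023), "Large Dimensional Independent Component Analysis: Statistical Optimality and Computational Tractability," arXiv:2303.18156.

Bai, Z., and Hsing, T. (2005), "The Broken Sample Problem," *Probability Theory and Related Fields*, 131, 528–552.

Bakry, D., Gentil, I., and Ledoux, M. (2014), *Analysis and Geometry of Markov Diffusion Operators*, Cham: Springer.

Bobkov, S. G., Chistyakov, G. P., and Götze, F. (2017), "Second-Order Concentration on the Sphere," *Communications in Contemporary Mathematics*, 19, 1650058.

Bubeck, S., and Ganguly, S. (2018), "Entropic CLT and Phase Transition in High-Dimensional Wishart Matrices," *International Mathematics Research Notices*, 2018, 588–606.

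DeGroot, M. H., and Goel, P. K. (1980), "Estimation of the Correlation Coefficient From a Broken Random Sample," *The Annals of Statistics*, 8, 264–278.

Ding, J., and Du, H. (2023), "Detection Threshold for Correlated Erdős–Rényi Graphs via Densest Subgraph," *IEEE Transactions on Information Theory*, 69, 5289–5298.

Gong, S., Wu, Y., and Xu, J. (2026), "The Broken-Sample Problem Revisited II: Detecting Hidden Linear Dependencies," arXiv:2611.29186.

Heilmann, O. J., and Lieb, E. H. (1972), "Theory of Monomer-Dimer Systems," *Communications in Mathematical Physics*, 25, 190–232.

Kim, K., and Li, B. (2026), "Learning Functional Graphs With Nonlinear Sufficient Dimension Reduction," arXiv:2601.15696.

Li, B., Chun, H., and Zhao, H. (2014), "On an Additive Semigraphoid Model for Statistical Networks With Application to Pathway Analysis," *Journal of the American Statistical Association*, 109, 1188–1204.

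Li, B., and Solea, E. (2018), "A Nonparametric Graphical Model for Functional Data With Application to Brain Networks Based on fMRI," *Journal of the American Statistical Association*, 113, 1637–1655.

Li, B., and Song, J. (2017), "Nonlinear Sufficient Dimension Reduction for Functional Data," *The Annals of Statistics*, 45, 1059–1095.

Meckes, E. S. (2019), *The Random Matrix Theory of the Classical Compact Groups*, Cambridge: Cambridge University Press.

Ng, A. Y. (2004), "Feature Selection, $L_1$ vs. $L_2$ Regularization, and Rotational Invariance," in *Proceedings of the 21st International Conference on Machine Learning*.

Seidman, S. B. (1983), "Network Structure and Minimum Degree," *Social Networks*, 5, 269–287.

Yan, J., and Zhang, X. (2023), "Kernel Two-Sample Tests in High Dimensions: Interplay Between Moment Discrepancy and Dimension-and-Sample Orders," *Biometrika*, 110, 411–430.

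Zhang, T., Zhang, Y., and Zhou, T. (2023), "Statistical Insights Into HSIC in High Dimensions," in *Advances in Neural Information Processing Systems*, 36.

Zhu, C., Zhang, X., Yao, S., and Shao, X. (2020), "Distance-Based and RKHS-Based Dependence Metrics in High Dimension," *The Annals of Statistics*, 48, 3366–3394.
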